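# Sharp limits to price stability in the continuous double auction with non-Poisson order flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the double auction of Radivojević, Anselmi and Scalas on an unbounded price grid, without assuming Poisson arrivals. Limit orders are placed uniformly within $n\ge2$ ticks of the opposite best quote, and on each side they outnumber market orders by a factor $\rho>1$. We prove that prices are bounded for every such order flow if and only if $\rho>n$. For $1<\rho<n$ they grow at most like $\kappa\log t$, with an explicit optimal constant, and a buy–sell symmetric flow can make the spread and the tick-by-tick volatility unbounded. If the two sides receive independent, identically distributed, stationary mixing streams, prices are $o(\log t)$. This is also optimal: for every $1<\rho\le n$, some such streams drive the price beyond any prescribed $o(\log t)$ bound, in both directions.

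## Introduction

In a continuous double auction, patient traders leave *limit orders* in a book: *bids* to buy and *asks* to sell. Impatient traders send *market orders*, which execute against the highest bid $p_b$ or the lowest ask $p_a$. The difference $p_a-p_b$ is the *spread*. When limit orders come faster than market orders the book fills up, and one expects the accumulated orders to hold the price in place.

Radivojević, Anselmi and Scalas [1] examined this idea for Poisson arrivals, with each limit order placed within $n$ ticks of the opposite best quote. Let $\rho$ be the ratio of the limit order rate to the market order rate. Their book is non-ergodic for $\rho\ge1$. From a queueing argument and simulations, they concluded that the price then stays in a limited range, which shrinks to two values at a second threshold $\rho=n$.

Observed waiting times are not exponential [2], and the extensions to other waiting times and to dependent order streams are listed as open in [3]. The growth of the book depends only on the rates, so one may hope that price stability does too. We determine how far this is true. Each entry below is an almost sure bound on the size of the price after $t$ events, and none can be improved.

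| Order flow | $1<\rho<n$ | $\rho=n$ | $\rho>n$ |
|---|---|---|---|
| Any flow with the same rates on both sides | $(\kappa+o(1))\log t$ | $o(\log t)$ | bounded |
| Two independent, identically distributed, stationary mixing sides | $o(\log t)$ | $o(\log t)$ | bounded |

## Model

Fix $n\ge2$. All orders are for one share and are never cancelled. Prices lie in $\mathbb Z$, since on the finite grid of [1] every price process is bounded. The two models agree away from the edges of that grid.

Time $t=0,1,\dots$ counts events. Event $t$ has a type $\xi_t\in\Sigma=\{b^+,a^+,b^-,a^-,\circ\}$ and an *offset* $U_t$. The offsets are i.i.d. uniform on $\{1,\dots,n\}$ and independent of the *flow* $\xi=(\xi_t)$.

- Type $b^+$ places a bid at $p_a-U_t$, and type $a^+$ places an ask at $p_b+U_t$.
- Types $b^-$ and $a^-$ are market orders. They remove one best bid and one best ask, respectively.
- Type $\circ$ is idle.

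Let $P(t)$ be the price of the last trade before event $t$. The book starts empty, with $P(0)=0$. When the required side is empty we use the rule that [1] gives for an empty book: a market order is ignored, a bid is uniform on $[P-n,P]$, and an ask is uniform on $[P,P+n]$.

Just before event $t$, let $B_t(z)$ count the bids at prices $\ge z$ and $A_t(z)$ the asks at prices $\le z$. Let $S^b(s,t)$ be the number of $b^+$ minus the number of $b^-$ among events $s,\dots,t-1$, and define $S^a$ likewise.

The flow has *load* $\rho=\lambda/\mu$ if, almost surely, $b^+$ and $a^+$ each have limiting frequency $\lambda$, and $b^-$ and $a^-$ each have limiting frequency $\mu>0$. We always take $\rho>1$, so neither side is empty after some finite time $t_0$.

We say that the flow consists of *two independent queues* if it arises as follows. Take two independent copies of a stationary, mixing, simple point process of finite intensity with marks in $\{+,-,\circ\}$, one for each side, and list their events chronologically. This is the setting of [1] with the Poisson assumption removed. It includes independent renewal streams whose waiting times have a density and a finite mean.

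The merged process is mixing, so under its Palm measure $(\xi_t)_{t\in\mathbb Z}$ is stationary and ergodic. We work under that measure. The law of the types following a fixed opening time is absolutely continuous with respect to it, so almost sure statements hold for that start too [4, Ch. 1].

The closest rigorous results concern other Markovian books. Kelly and Yudovina [5] and Swart [6] locate the trading range and the recurrence threshold when orders are placed independently of the quotes. Simatos [7] shows that the price of a one-sided book can tend to $-\infty$ while orders accumulate. Semi-Markov arrivals are treated in [8] with the spread fixed at one tick. In [9], large spreads arise from feedback of prices on cancellations. Here the flow never reacts to the book.

## Main results

### What the rates alone imply

Put
$$\varphi(\gamma)=\frac\rho n\sum_{i=0}^{n-1}e^{-i\gamma}.$$
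For $1<\rho<n$, let $\kappa>0$ solve $\varphi(1/\kappa)=1$. For $\rho\ge n$, let $\kappa=0$. The values $n=5$, $\rho=1.2$ simulated in [1] give $\kappa\approx10.4$.

**Theorem 1.** *For every flow with load $\rho>1$, almost surely $\limsup|P(t)|/\log t\le\kappa$. If $\rho>n$, then $P$ is almost surely bounded. The same holds for $p_a$ and $p_b$.*

*Proof.* By reflection, it suffices to bound $p_b$ from below. Let $T_j$ be the first $t\ge t_0$ with $p_b(t)<-j$, and suppose that all $T_j$ are finite. A bid with offset $u$ that arrives during $[t_0,T_{j-u+1})$ lands at a price $\ge-j$, so it is executed before $T_j$. Bids with a given offset have frequency $\lambda/n$. Hence
$$\frac\rho n\sum_{i=0}^{n-1}T_{j-i}\le(1+o(1))\,T_j .$$
This is impossible if $\rho>n$, which is essentially the argument of [1].

Otherwise take any $\gamma>0$ with $\varphi(\gamma)>1$. For large $j$,
$$\Big(\varphi(\gamma)-\frac\rho n\Big)T_j\ge\frac\rho n\sum_{i=1}^{n-1}T_{j-i}.$$
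The sequence $e^{\gamma j}$ satisfies this with equality, so induction gives $T_j\ge ce^{\gamma j}$ for some $c>0$ and all large $j$. Thus $p_b(t)\ge-\gamma^{-1}\log t-O(1)$. ∎

The constant $\kappa$ can be approached in both directions at once.

**Theorem 2.** *Let $1<\rho<n$ and $0<\kappa'<\kappa$. There is a flow with load $\rho$, made of i.i.d. words of bounded length and symmetric in law under exchange of the two sides, with the following almost sure properties. If $t_i$ is the end of the $i$-th word, then $p_b(t_i)\to-\infty$ and $p_a(t_i)\to+\infty$. For all $i$ outside a set of density zero,*
$$p_b(t_i)\le-\kappa'\log t_i,\qquad p_a(t_i)\ge\kappa'\log t_i. \tag{1}$$
*Moreover, $\limsup\,(\pm P(t))/\log t\ge\kappa'$, and the mean square of the tick-by-tick price changes up to time $t$ is at least of order $\log^2t$.*

The idea is to send a few short-lived asks ahead of each batch of bids, so that the batch lands behind the best bid however wide the spread is. Each side then imitates the one-sided book of [7]. The condition $q<1$ below is of the kind found there.

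*Proof.* Each word is, with equal probabilities, the *bid word*
$$(a^+)^m\,(b^+)^{\ell'}\,(a^-)^m\,(b^-)^{\ell}$$
or its mirror image, the *ask word*. Here $\ell'$ is an unbiased random rounding of $\rho(\ell+m)-m$, which makes the load $\rho$.

Let $\gamma=1/\kappa'$. Let $W$ be the minimum of $m$ offsets and $U$ a further independent offset. Put
$$q=\frac{\mathbb E\ell'}{\ell}\,\mathbb E e^{\gamma(W-U)}.$$
As $m\to\infty$, $\rho\,\mathbb Ee^{\gamma(W-U)}\to\varphi(\gamma)<1$. We may therefore choose $m$, and then $\ell$, so that $q<1$ and always $\ell'>\ell$.

Once both kinds of word have occurred, neither side empties again. Condition on the past at that time. Let $x_0$ be the current best bid, $B_*$ the current bid counts, and $x_i$ the best bid at the end of the $i$-th subsequent bid word.

An ask word adds $m$ bids and removes the $m$ highest, so it increases no $B(z)$. The $i$-th bid word therefore starts with $p_b\le x_{i-1}$. Its asks make $p_a\le x_{i-1}+W$, so each of its bids lands no higher than $x_{i-1}+W-U$. If $x_i\ge z$, all $\ell$ bids removed in this word had prices $\ge z$. Since $B(z)$ stays nonnegative,
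$$\ell\sum_{i=1}^I\Pr(x_i\ge z)\le B_*(z)+\mathbb E\ell'\sum_{i=0}^{I-1}\Pr(x_i+W-U\ge z).$$
Multiplying by $(1-e^{-\gamma})e^{\gamma z}/\ell$ and summing over $z$ gives
$$\sum_{i=1}^I\mathbb Ee^{\gamma x_i}\le C+q\sum_{i=0}^{I-1}\mathbb Ee^{\gamma x_i},$$
with $C$ independent of $I$. Each term is finite because $x_i\le x_0+ni$. Hence $\sum_i\mathbb Ee^{\gamma x_i}<\infty$.

The run of ask words following a bid word has mean length one and is independent of the past. So $\sum_ie^{\gamma p_b(t_i)}$ converges almost surely, and $p_b(t_i)\to-\infty$. The indices violating the first inequality of (1) have $\sum1/t_i<\infty$, so they have density zero. The ask side is symmetric.

Finally, all trades of a bid word starting at $t_i$ have prices at most $p_b(t_i)+n$. Those of an ask word have prices at least $p_a(t_i)-n$. Changes from one kind of word to the other have positive frequency. By (1), all but a vanishing fraction of them give a price jump of at least $2\kappa'\log t_i-O(1)$. ∎

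### Two independent queues

The preceding example coordinates the two sides. Independence removes the logarithmic growth, but it does not lower the threshold for bounded prices.

**Theorem 3.** *For two independent queues with load $\rho>1$, almost surely $P(t)$, $p_a(t)$ and $p_b(t)$ are $o(\log t)$. They are almost surely bounded if the number $d\ge0$ defined in (4) is positive.*

**Theorem 4.** *Let $1<\rho\le n$, and let $g\ge1$ satisfy $g(t)=o(\log t)$. There are two independent queues with load $\rho$ for which, almost surely,*
$$\limsup_{t\to\infty}\frac{P(t)}{g(t)}=+\infty,\qquad\liminf_{t\to\infty}\frac{P(t)}{g(t)}=-\infty .$$

Both proofs confine the book between two infinite piles of orders, a device taken from [5, 6]. Call a flow *steady* if it is stationary and ergodic and if, on each side, market orders have a positive frequency smaller than that of limit orders. The two sides may differ. In Lemmas 1–6 the flow is steady, with law $\mathbb P$ on $\Omega=\Sigma^{\mathbb Z}$, and $\sigma$ is the shift.

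The *box of width $k$* has infinitely many bids at $0$ and infinitely many asks at $k$. These piles are its *walls*. Its state consists of the counts $B(z),A(z)$ for $0<z<k$, subject to $p_b<p_a$. We allow infinite counts, so the state space $\mathcal X_k$ is compact and each event acts continuously. A state is *finite* if all these counts are finite. For any count $F$, finite or not, $\Delta_{s,t}F$ is the number of orders added to it minus the number removed during $[s,t)$.

Write $x\preceq y$ if $B^x\le B^y$ and $A^x\ge A^y$ at every price. Both best quotes are then no higher in $x$ than in $y$, so a common limit order lands no higher in $x$. A market order applies the increasing map $c\mapsto(c-1)^+$ to the counts of one side. Thus common events and offsets preserve $\preceq$.

**Lemma 1.** *Let $X$ be the true book after $t_0$, or a box, and suppose $A^X_s(\alpha)>0$. Start a box $Y$ with walls at $\alpha-k$ and $\alpha$ at time $s$. Give it the bids of $X$ above $\alpha-k$ and no interior asks, and drive it by the same events and offsets. Then, up to and including the first time that $A^X(\alpha)=0$,*
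$$A^X_t(z)\ge A_t^Y(z)\quad(z<\alpha),\qquad A^X_t(\alpha)\ge A^X_s(\alpha)+\Delta_{s,t}A^Y(\alpha).$$

*Proof.* Use induction on these inequalities together with $B^X\le B^Y$. As long as $A^X(\alpha)>0$, they imply that both best quotes of $X$ are no higher than those of $Y$. The next event then preserves them, as above. ∎

An *equilibrium* is a law on $\Omega\times\mathcal X_k$, with first marginal $\mathbb P$, that is invariant for the Markov chain which shifts $\omega$ and applies event $\omega_0$ with a fresh offset. It is *finite* if it is carried by finite states. The next lemma adapts the order-mixing argument for monotone chains [10] to a random environment.

**Lemma 2.** *(a) Let $k\ge2$, and give all bids offset $n$ and all asks offset $1$. For almost every $\omega$ and every finite initial state, eventually $B_t(1)=0$, and $A_t(1)\to\infty$.*

*(b) Each box has at most one finite equilibrium.*

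*Proof.* (a) Let $\alpha=\limsup p_a$ and $c=(\alpha-n)^+$. Eventually no bid lands above $c$, so eventually $p_b\le c$. From then on every ask lands at or below $c+1$. Since $S^a\to\infty$, we get $A_t(c+1)\to\infty$ and $\alpha\le c+1$. As $n\ge2$, this forces $c=0$.

(b) The case $k=1$ is trivial. Let $\nu_\omega,\nu'_\omega$ be the conditional laws of the state under two finite equilibria. Let $\delta(\omega)$ be the minimum of $\Pr(X\not\preceq X')$ over their couplings. By invariance, one event carries $\nu_\omega$ to $\nu_{\sigma\omega}$, and likewise for $\nu'$. Using a common offset gives $\delta(\sigma\omega)\le\delta(\omega)$. Stationarity then forces equality almost surely.

Suppose $\delta(\omega)>0$. An optimal coupling gives positive mass to some pair $x\not\preceq x'$. Drive this pair with independent offsets, and all other pairs with common offsets. By (a) and its mirror image, for large $m$ there is positive probability that after $m$ events the first book has no interior bids and the second has no interior asks. They are then ordered, so $\delta(\sigma^m\omega)<\delta(\omega)$.

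Hence $\delta=0$ almost surely. Exchanging roles, each of $\nu_\omega,\nu'_\omega$ stochastically dominates the other, so they are equal. ∎

The *drift* $\nu[F]$ is the mean of $\Delta_{0,1}F$ in an equilibrium $\nu$. For a count $F$ it is the integral of a continuous function bounded by $1$. If $F$ is $\nu$-almost surely finite, then $\nu[F]=0$, because $\Delta_{0,t}F/t$ is bounded and tends to zero in probability.

The positions $\beta<\alpha$ of the innermost infinite bid and ask counts never change. They divide $\mathcal X_k$ into *components* $(\beta,\alpha)$. Each is a copy of the finite states of the box of width $\alpha-\beta$. By ergodicity, an equilibrium conditioned on a component still has first marginal $\mathbb P$. So every equilibrium is a mixture of equilibria of components, and each component carries at most one. This resembles the method of induced chains [11].

**Lemma 3.** *Let $V$ be a nonnegative linear combination of the interior counts. Suppose that its drift is zero in any equilibrium of one component $\mathcal C$, and at most $-1$ in any equilibrium of another component. Then $\mathcal C$ carries an equilibrium $\nu^*$. Almost surely, for each count $F$ at a price in $[0,k]$,*
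$$|\Delta_{s,t}F-\nu^*[F]\,(t-s)|\le2V(x)+o(t), \tag{2}$$
*uniformly over $0\le s\le t$ and over finite states $x$ at time $s$ with at most $t$ interior orders.*

*Proof.* Condition on the flow. Consider the increments of a count, or of a function from a countable dense subset of $C(\Omega\times\mathcal X_k)$. Subtracting their conditional means gives bounded martingale differences. For each $t$ there are polynomially many pairs $(s,x)$. By Azuma's inequality and Borel–Cantelli, the martingale sums over $[s,t)$ are almost surely $o(t)$, uniformly in $(s,x)$.

Now take any sequence $(s,t,x)$ with $t\to\infty$ and $(t-s)/t$ bounded away from zero. Along a subsequence, the empirical law of $(\sigma^r\xi,X_r)$, $s\le r<t$, converges to some $\nu$. The martingale estimate makes $\nu$ invariant, and the ergodic theorem gives it first marginal $\mathbb P$. Also $\Delta_{s,t}F=\nu[F](t-s)+o(t)$ for every count $F$.

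Let $w$ be the mass of $\nu$ outside $\mathcal C$. Since $V\ge0$,
$$-V(x)\le\Delta_{s,t}V\le-w(t-s)+o(t).$$
Taking $s=0$ and $x$ empty gives $w=0$, so $\nu^*$ exists. In general $|\nu[F]-\nu^*[F]|\le2w$, so (2) holds along the subsequence.

A sequence violating (2) by $\varepsilon t$ would have $t-s\ge\varepsilon t/2$, and we have just excluded this. ∎

We define *admissible* widths recursively. Width $1$ is admissible. For an admissible $k$, with finite equilibrium $\nu_k$, let
$$d_k^b=\nu_k[B(0)],\qquad d_k^a=\nu_k[A(k)]$$
be the growth rates of the walls. Then $k+1$ is admissible if both rates are negative. For a flow with load $\rho$ we have $d_1^a=d_1^b=\lambda/n-\mu$.

To see that $\nu_k$ exists for every admissible $k$, take
$$V=\sum_{z=1}^{k-1}M^zB(z)+\sum_{z=1}^{k-1}M^{k-z}A(z). \tag{3}$$
On a component $(\beta,\alpha)$, the first sum has drift zero if $\beta=0$. If $\beta\ge1$, its drift is at most $M^\beta d^b_{\alpha-\beta}+\sum_{0<z<\beta}M^z$, which is at most $-1$ for large $M$. The second sum behaves symmetrically. So Lemma 3 applies with $\mathcal C=(0,k)$.

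**Lemma 4.** *Let steady flows $\mathbb P_i$ converge weakly to a steady flow $\mathbb P$ for which $k$ is admissible. Then $k$ is admissible for $\mathbb P_i$ when $i$ is large, and $d_k^a,d_k^b$ converge to their values for $\mathbb P$.*

*Proof.* Admissibility follows by induction on $k$. Any limit point $\nu$ of $\nu_k(\mathbb P_i)$ is an equilibrium for $\mathbb P$. It has $\nu[V]=0$ for the function (3), so it is finite. By Lemma 2 it equals $\nu_k(\mathbb P)$. ∎

The signs of the wall growth rates control the true book.

**Lemma 5.** *Let $k$ be admissible. The following statements and their mirror images hold almost surely.*

*(a) If $d_k^a\ge0$, then $\limsup p_a(t)/\log t\le0$.*

*(b) If $d_k^a>0$, then $p_a$ is bounded above.*

*(c) If $d_k^b<0<d_k^a$, then $\limsup P(t)/\log t<0$.*

*Proof.* Let $H_s$ be the highest price of an order placed before $s$, and put $\alpha=H_s+k$. There is $c>0$ such that $A_s(\alpha)\ge S^a(0,s)\ge cs$ for all large $s$. The box of Lemma 1 starts empty, so (2) gives
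$$A_t(\alpha)\ge cs+d_k^a(t-s)-o(t)$$
up to and including the first zero of $A(\alpha)$.

If $d_k^a>0$ and $s$ is large, the right side is positive for all $t\ge s$. This proves (b). If $d_k^a\ge0$, fix an integer $\Lambda>1$. For large $s$ the right side is positive on $[s,\Lambda s]$, so $H_{\Lambda s}\le H_s+k+n$. Thus $\limsup H_t/\log t\le(k+n)/\log\Lambda$, and letting $\Lambda\to\infty$ proves (a).

For (c), we first show that the box of width $k+1$ has no finite equilibrium. In the box of width $k$ started empty, $\Delta_{0,t}A(k)\to\infty$ almost surely. Hence there are an integer $m$ and a set $\Gamma$ with $\mathbb P(\Gamma)>0$ such that, given $\omega\in\Gamma$, this quantity has positive probability of staying above $-m$ and tending to infinity.

Now consider the box of width $k+1$. By Lemma 1, if $\omega\in\Gamma$, $B(1)=0$ and $A(k)\ge m$, then $A_t(k)\to\infty$ with positive probability. Almost every $\omega$ has $\sigma^t\omega\in\Gamma$ for infinitely many $t$. By Lemma 2(a), from any finite state we reach $B(1)=0$ and $A(k)\ge m$ at one of these times with positive probability. But a finite stationary process cannot tend to infinity with positive probability. So there is no finite equilibrium.

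In this box, use the function (3) with the extra term $M^kB(k)$. Every component that carries an equilibrium has width at most $k$, and $d^b_l<0$ for all $l\le k$. Components with $\alpha<k$ have width less than $k$, so their ask walls also have negative drift. The earlier computation shows that, for large $M$, Lemma 3 applies with $\mathcal C=(0,k)$. From any state with at most $s$ interior orders at time $s$, it gives
$$A_t(k)\ge d_k^a(t-s)-Cs-o(t).$$
For a suitable constant $\Lambda$ and all large $s$, this is positive for every $t\ge\Lambda s$.

Suppose that the true book has $p_a\le\alpha$ at all times from some large $s$ onward. Lemma 1, with walls at $\alpha-k-1$ and $\alpha$, now gives $p_a\le\alpha-1$ from time $\Lambda s$ onward. Starting from (b) and iterating yields $p_a(t)\le-\log t/\log\Lambda+O(1)$. Trades have positive frequency, so (c) follows. ∎

Independence enters through the next lemma. Call $r$ a *cut* if $\xi_{r-1}$ is a limit order and $S^a(r,t),S^b(r,t)\ge0$ for all $t\ge r$.

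**Lemma 6.** *For two independent queues with load $\rho>1$, some width $K$ is not admissible. One such $K$ serves for all steady flows obtained from the given one by making some market orders idle in a jointly stationary way.*

*Proof.* We first show that cuts exist. In continuous time, the net inflow of bids tends to $+\infty$, so it equals its future minimum on some interval of positive length. By stationarity, it does so at a fixed time with positive probability. The net inflow of asks leaves each high level for the last time at an event $a^+$, and such events have positive intensity. By independence, a positive fraction of them produce cuts. Hence there is almost surely a last cut $-\zeta\le0$.

Suppose that the box of width $k$ has a finite equilibrium, and consider the corresponding stationary chain. At a cut $r$ the spread is at most $n$. We claim that
$$p_b(t)\ge p_b(r)-n(t-r)\qquad(t\ge r).$$
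If this holds before $t$, all bids placed during $[r,t)$ land at or above $z=p_b(r)-n(t-r)$. Then $B_t(z)\ge B_r(z)+S^b(r,t)>0$, which proves the claim. The mirror bound holds for $p_a$.

So every order placed or executed during $[0,m)$ lies within $D=n(\zeta+m+2)$ of $p=p_b(-\zeta)$. Let $Z=\sum_{0<z<k}(A(z)+B(z))$. A bid at $x$ contributes $x^+$ to $Z$, and an ask at $y$ contributes $(k-y)^+$. Therefore
$$\Delta_{0,m}Z\ge p\,S^b(0,m)+(k-p)\,S^a(0,m)-m\min(D,k).$$
The left side has mean zero, so
$$\mathbb E\min\big(S^a(0,m),S^b(0,m)\big)\le m\,\mathbb E\min(D/k,1).$$
By the ergodic theorem we can fix $m$ so that the left side is positive. The right side tends to zero as $k\to\infty$, so the inequality fails for some $k=K$.

Making market orders idle preserves cuts and increases $S^a$ and $S^b$. The same $m$, $D$ and $K$ therefore apply to the modified flows. ∎

*Proof of Theorem 3.* Reflection of the box and Lemma 2 give $d_k^a=d_k^b$ for each admissible $k$. Call the common value $d_k$. By Lemma 6 there is a largest admissible width $k^*$, and by its maximality
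$$d:=d_{k^*}\ge0. \tag{4}$$
Now apply Lemma 5(a), (b) and their mirror images. ∎

For Theorem 4 we adjust the waiting times until $d=0$. Very small and very slow imbalances between the sides then move the price, by Lemma 5(c).

*Proof of Theorem 4.* **Step 1: a family of flows.** Given an integer $R\ge2$, choose $\ell\in\{R^2,R^2+1\}$ with $\ell/\rho\notin\mathbb Z$. An *$R$-cycle* on one side consists of $\ell$ limit orders, then $\lfloor\ell/\rho\rfloor$ market orders, then one *optional* event. The waiting times are independent and exponential. Their means are:

- $\sqrt R$ before the first limit order (the *pause*);
- $1$ before each of the last $R$ limit orders (the *slow* orders);
- $1/\ell$ before every other event.

An optional event at clock time $\tau$ is a market order with probability
$$\frac\ell\rho-\Big\lfloor\frac\ell\rho\Big\rfloor+\sum_{j\ge1}\varepsilon_j\eta_j(\tau), \tag{5}$$
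and is idle otherwise. Each side has its own independent stationary processes $\eta_j=\pm1$, which flip at rates $r_j>0$. The $\varepsilon_j$ are positive, with sum small enough to keep (5) in $(0,1)$.

We will fix two values $R_0,R_1$, both large enough that $\ell>\lfloor\ell/\rho\rfloor+1$. Each side independently runs a stationary succession of cycles. Each cycle is an $R_1$-cycle with probability $\theta\in[0,1]$, and an $R_0$-cycle otherwise. Call the resulting flow $\mathbb P_\theta$.

Each side is mixing, being built from independent stationary irreducible finite-state Markov chains and independent marks. The sum in (5) is centred. So $\mathbb P_\theta$ consists of two independent queues with load $\rho$. The law of any finite stretch of events is continuous in $\theta$.

**Step 2: some $\theta$ has $d=0$.** We choose $R_0,R_1$ so that this holds for every choice of $(\varepsilon_j,r_j)$. If $\rho=n$, then $d=d_1=0$ for all $\theta$, and we take $R_1=R_0$.

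Let $\rho<n$ and fix $R_0$. Apply Lemma 6 to $R_0$-cycles in which every optional event is a market order. This gives a width $K$ that is never admissible for $\mathbb P_0$. We show that $K$ is admissible for $\mathbb P_1$ when $R=R_1$ is large. The estimates below are uniform in $(\varepsilon_j,r_j)$.

Suppose $k<K$ is admissible for $\mathbb P_1$, and consider a typical bid cycle in the equilibrium $\nu_k$. Call the cycle *good* if an ask with offset $1$ arrives during its pause, and no $a^-$ occurs from the start of the pause until its $(\ell-R)$-th bid.

That period has mean length at most $\sqrt R+1$, and the pause tends to infinity in probability. By independence, with probability $1-o(1)$ the ask side is among its slow orders when the pause begins, with at least $R^{3/4}$ of them remaining. Hence the cycle is good with probability $1-o(1)$.

Let $\beta$ be the best bid during the pause, and put $h(z)=\Pr(\beta\ge z)$. In a good cycle the first $\ell-R$ bids land at $\beta+1-U$, with offsets independent of $\beta$. So the mean number of bids per cycle landing at prices $\ge z$ is at most
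$$\frac\ell n\sum_{y=z}^{z+n-1}h(y)+o(\ell). \tag{6}$$

If a cycle ends with $p_b\ge z$, all its market orders removed bids at prices $\ge z$. For $z\ge1$ the count $B(z)$ has zero drift, so (6) is at least $\lfloor\ell/\rho\rfloor h(z)$. Thus
$$\Big(1-\frac\rho n\Big)h(z)\le\frac\rho n\sum_{y>z}h(y)+o(1)\qquad(z\ge1).$$
Since $h(y)=0$ for $y\ge k$, downward induction gives $h(z)=o(1)$ for all $z\ge1$. At $z=0$, (6) becomes $\ell/n+o(\ell)$, which is less than $\lfloor\ell/\rho\rfloor$. So $d_k<0$, and by induction on $k$ the width $K$ is admissible.

We now have $k^*(\mathbb P_0)<K\le k^*(\mathbb P_1)$. By Lemma 4, $k^*$ is constant near any $\theta$ with $d>0$. It is not constant on $[0,1]$, so $d=0$ at some $\theta^*$.

**Step 3: choice of $\varepsilon_j$ and $r_j$.** Let $\mathbb P_{j,\theta}$ keep only the first $j$ terms of the sum in (5). Obtain $\mathbb Q_{j,\theta}$ from it by fixing $\eta_j=1$ on the bid side and $\eta_j=-1$ on the ask side. These flows are steady and weakly continuous in $\theta$, and $\mathbb Q_{j,\theta}$ does not depend on $r_j$. For fixed $\theta$ we couple all the flows, using the same event times, offsets and processes $\eta_i$, and one uniform variable per optional event.

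Let $2f>0$ be a lower bound, uniform in $\theta$, for the frequency of optional events on each side. Compared with $\mathbb P_{j,\theta}$, the flow $\mathbb Q_{j,\theta}$ gains events $b^-$ and loses events $a^-$, each at frequency at least $2f\varepsilon_j$. Its box is therefore lower for $\preceq$ when both boxes start empty. If $k$ is admissible for both flows, (2) gives
$$d_k^b(\mathbb Q_{j,\theta})+2f\varepsilon_j\le d_k(\mathbb P_{j,\theta})\le d_k^a(\mathbb Q_{j,\theta})-2f\varepsilon_j. \tag{7}$$

Call an admissible width $k$ *$j$-admissible* if $k\le j$ and $d_l^a,d_l^b\le-1/j$ for all $l<k$. By Lemma 4 and induction on $l$, this property passes to steady weak limits. Let $C_j$ be the set of $\theta$ for which $\mathbb Q_{j,\theta}$ has a $j$-admissible width $k$ with $d_k^b\le-f\varepsilon_j$ and $d_k^a\ge f\varepsilon_j$. This set is compact.

Given $\varepsilon_1,\dots,\varepsilon_j$ and $r_1,\dots,r_{j-1}$, we make three choices in order.

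1. Choose $T_j$ so that the event
$$F_j=\{P(t)\le-jg(t)\text{ for some }t\in[j,T_j]\}$$
has probability at least $1-2^{-j}$ under $\mathbb Q_{j,\theta}$, for all $\theta\in C_j$. This probability is continuous in $\theta$, and it increases to one with $T_j$ by Lemma 5(c). So Dini's theorem provides $T_j$.

2. Choose $r_j$ so small that, for every $\theta$, a copy of $\eta_j$ flips during the first $T_j$ events with probability at most $2^{-j}$.

3. Require $\sum_{i>j}\varepsilon_i$ to be at most $2^{-j}/T_j$. Require it also to be so small that, for all $\theta$ and all later choices, every $j$-admissible width $k$ of $\mathbb P_{j,\theta}$ is admissible for $\mathbb P_\theta$ and satisfies
$$|d_k(\mathbb P_\theta)-d_k(\mathbb P_{j,\theta})|\le f\varepsilon_j. \tag{8}$$

The last requirement can be met. Otherwise there would be counterexamples with fixed $k$, parameters $\theta_i\to\theta$, and tail sums tending to zero. Both sequences of flows would converge to $\mathbb P_{j,\theta}$, for which $k$ is admissible. This contradicts Lemma 4.

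We then pick $\varepsilon_{j+1}>0$ strictly within all the bounds imposed so far, and continue.

**Step 4: conclusion.** With these sequences fixed, take $\theta=\theta^*$ from Step 2 and $k=k^*(\mathbb P_\theta)$, so that $d_k(\mathbb P_\theta)=0$. Both $\mathbb P_{j,\theta}$ and $\mathbb Q_{j,\theta}$ converge weakly to $\mathbb P_\theta$ as $j\to\infty$. By Lemma 4, $k$ is $j$-admissible for both when $j$ is large. Then (7) and (8) show that $\theta\in C_j$.

Let $E_j$ be the event that $\eta_j$ starts at $1$ on the bid side and at $-1$ on the ask side. On $E_j$, the flows $\mathbb P_\theta$ and $\mathbb Q_{j,\theta}$ agree for $T_j$ events, unless a copy of $\eta_j$ flips or a later term of (5) changes an optional event. Hence, under $\mathbb P_\theta$,
$$\Pr(E_j\setminus F_j)\le3\cdot2^{-j}$$
for all large $j$. The $E_j$ are independent and each has probability $1/4$. By the two Borel–Cantelli lemmas, infinitely many $F_j$ occur almost surely. So $\liminf P(t)/g(t)=-\infty$, and symmetry gives the other half. ∎

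## Conclusions

The two thresholds of [1] behave differently once Poisson timing is removed. The book grows whenever $\rho>1$, but the rates guarantee a bounded price only when $\rho>n$. This remains true for two independent, identically distributed queues with stationary mixing input. What independence provides is the improvement from $\kappa\log t$ to $o(\log t)$.

Our examples are constructed for the purpose and do not contradict the confinement observed in [1] for Poisson arrivals. Unbounded prices for two independent queues require the exact balance $d=0$, and our construction also uses memory on arbitrarily long time scales. We do not know whether independent renewal streams, with the same laws on both sides, can produce unbounded prices when $\rho>1$.
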